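# THE PRICE OF A FIXED CHALLENGE BASIS: NOISE AMPLIFICATION AND REPAIR ON INTERACTION TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A challenge basis predicts the values of all $2^P$ retention routes of a network from a few executed ones. The KOLO basis uses $2P+1$ routes and identifies pairwise interactions on any known tree. On a path, however, it amplifies execution error polynomially more than a basis tailored to that path. We prove that every fixed basis of linear size has this defect, and we determine the order of the exponent.

Suppose that $N$ routes are fixed first, a worst-case tree is then revealed, and $r$ repair routes may be added. When $N$ exceeds a constant multiple of $P$, the best achievable leverage is, up to constant factors,

$$P^{\frac12+\Theta\left(\frac{P}{N(r+1)}\right)}.$$

The tailored optimum $O(\sqrt P)$ therefore takes $\Theta(P\log P)$ fixed routes, or a linear number of fixed routes and $\Theta(\log P)$ repairs. The lower bound holds on a single known path, with no higher-order interactions. It rests on a new theorem about permutations. If two independent random permutations of $n$ points each favor every $k$-point assignment by a factor of at most $K^k$, their quotient has $O(K^4\log n)$ cycles in expectation.

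## 1 INTRODUCTION

An executable challenge tests a checkpoint by building another complete model and scoring it under the same objective (Yeganegi et al., 2026). With $P$ monitored boundaries, a *route* $S\subseteq[P]$ specifies which representations the new model retains. Anonymous (2026) proposes to execute only the shell

$$\mathcal A_{\rm KOLO}=\{\varnothing\}\cup\{\{i\}:i\in[P]\}\cup\{[P]\setminus\{i\}:i\in[P]\}$$

and to reconstruct the remaining route values.

Theorem 6 of that paper shows that this one shell identifies the pairwise model on every tree. Its Corollary 16 records the cost: on a path, inverting the incidence matrix amplifies noise by about $P/\pi$. That calculation concerns a particular shell, and a better choice of routes might avoid the loss.

We ask: *can any fixed family of $O(P)$ routes reconstruct every tree as stably as a family designed for that tree?* The answer is no. Multiplying the number of routes by a constant can shrink the exponent of the loss, but the exponent stays positive.

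The usual packing argument does not prove this. It finds two models with nearly equal measurements and subtracts them. The difference of two tree models generally has cycles, so it says nothing about a monitor that knows its tree. We must find two colliding models whose difference is large and almost acyclic. The main technical step shows that such a pair always exists.

**Contributions.**

- We prove that every shell of $N\ge P$ routes has a path on which the leverage is $\Omega(P^{1/2+P/(500N(r+1))})$, after any $r$ repairs and any reweighting.
- We match this bound up to the constant in the exponent when $N/P$ exceeds an absolute constant. Without repairs, we match it for all $N\ge 2P+1$.
- We prove the cycle theorem behind the lower bound. It also rules out every well-conditioned substitute for the incidence matrix with $O(P)$ rows.

The results are asymptotic in $P$ and concern worst-case trees and bounded execution error. All logarithms are natural unless a base is shown. Proofs are in Appendices A–D.

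## 2 From route values to leverage

Let $P\ge3$. Put $y_i(S)=1$ if $i\in S$ and $y_i(S)=-1$ otherwise. For a tree $G$ on $[P]$, the pairwise route model is the $2P$-dimensional space

$$V_G=\operatorname{span}\{1,\ y_i\ (i\in[P]),\ y_uy_v\ (uv\in G)\}.$$

This is Equation (14) of Anonymous (2026) in sign coordinates. Let $\phi(S)\in\{\pm1\}^{2P}$ list these features. Since $G$ is a tree, the map $y\mapsto(y_1,(y_uy_v)_{uv\in G})$ is a bijection of $\{\pm1\}^P$. In particular, the edge signs of a route can be prescribed freely.

**Definition 1** (Leverage after repair)**.** For probability weights $\Pi=(\pi_A)$ on routes, let $\|F\|_\Pi^2=\sum_A\pi_AF(A)^2$ and

$$\operatorname{lev}(G,\Pi)=\sup\Big\{\max_S|F(S)|:\ F\in V_G,\ \|F\|_\Pi\le1\Big\}.$$

For a shell $\mathcal A$, let $\operatorname{lev}_r(\mathcal A,G)$ be the infimum over all $\Pi$ supported on $\mathcal A$ and at most $r$ further routes, called *repairs*. Finally, set

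$$\Lambda(P,N,r)=\min_{|\mathcal A|\le N}\ \max_{\text{trees }G}\ \operatorname{lev}_r(\mathcal A,G).$$

Only the shell is chosen before the tree. The repairs and weights may depend on it.

Write $Q=\sum_A\pi_A\phi(A)\phi(A)^\top$. If $Q$ is singular, the leverage is infinite. Otherwise it equals $\max_S\sqrt{\phi(S)^\top Q^{-1}\phi(S)}$, the largest routewise leverage in Theorem 4 of Anonymous (2026). Errors of at most $\varepsilon$ on the executed routes then give least-squares error at most $\varepsilon\operatorname{lev}(G,\Pi)$ on every route.

**Proposition 2** (The tailored benchmark)**.** *For every tree $G$ and all weights, $\operatorname{lev}(G,\Pi)\ge\sqrt{2P}$. For every tree, some shell of fewer than $8P$ routes has $\operatorname{lev}_0(\mathcal A,G)\le2\sqrt P$.*

With a sufficiently large linear budget, growth beyond $\sqrt P$ is thus the price of fixing the shell in advance.

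## 3 When one shell must serve every tree

### 3.1 A few repairs do not stabilize KOLO

**Proposition 3** (Leverage of KOLO)**.** *Every tree satisfies $\operatorname{lev}_0(\mathcal A_{\rm KOLO},G)\le8P^3\sqrt{2P+1}$. If $G$ is a path and $4(r+1)\le P-1$, then*

$$\operatorname{lev}_r(\mathcal A_{\rm KOLO},G)\ge\frac{(P-1)^2}{128(r+1)}.$$

### 3.2 Shell size and repairs multiply

**Theorem 4** (The price of a fixed shell)**.** *There are absolute constants $c,C,C_*>0$ such that the following hold for all $P\ge3$ and $r\ge0$.*

*(i) If $N\ge P$, every shell $\mathcal A$ of at most $N$ routes admits a Hamiltonian path $G$ on $[P]$ with*

$$\operatorname{lev}_r(\mathcal A,G)\ge c\,P^{\frac12+\frac{P}{500N(r+1)}}.$$

*(ii) If $N\ge C_*P$, or if $r=0$ and $N\ge2P+1$, then*

$$\Lambda(P,N,r)\le C\,P^{\frac12+\frac{CP}{N(r+1)}}.$$

For $N\ge C_*P$, leverage $O(\sqrt P)$ is therefore attainable if and only if $N(r+1)=\Omega(P\log P)$. A suitable linear-size shell reaches it after $O(\log P)$ repairs. With that many repairs, KOLO still has leverage $\Omega(P^2/\log P)$.

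### 3.3 The obstruction survives other decoders and measurements

**Corollary 5** (A hidden route on a known path)**.** *Fix $a\ge1$ and $\varepsilon>0$, and let $J_t$ be the checkpoint value. If $P$ is sufficiently large in terms of $a$, every shell of at most $aP$ routes admits a path $G$ and $F\in V_G$ with*

$$J_t\le F(A)\le J_t+\varepsilon\quad(A\in\mathcal A),\qquad \min_SF(S)\le J_t-\varepsilon P^{\frac12+\frac1{600a}}.$$

Every executed route passes. At measurement accuracy $\varepsilon$, no decoder can distinguish this $F$ from the constant $J_t$, even when it is given $G$. Since $\pm y_uy_v=\frac12(y_u\pm y_v)^2-1$, the example comes from an affine compiler and a convex quadratic objective.

The obstruction also persists when the measurements need not be routes.

**Theorem 6** (No stable substitute for the incidence matrix)**.** *Let $M$ be a real matrix with $N\ge P$ rows, whose columns are indexed by the pairs in $[P]$ and have Euclidean norm at most one. The columns of some Hamiltonian path have least singular value at most $CP^{-P/(500N)}$, for an absolute constant $C$.*

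## 4 Why every small shell misses a path

A family of edge sets whose pairwise symmetric differences are forests has at most $2^P$ members. Indeed, a nonempty forest has a leaf, so the members have distinct vectors of degree parities. Such a family is too small to force a collision among linearly many measurements of polynomial precision.

We instead use all $n!$ perfect matchings between two sets of $n\approx P/2$ boundaries. Pigeonholing gives a family of density $n^{-\delta n}$, for a small $\delta>0$, with nearly equal measurements. We need two members whose difference has far fewer than $\sqrt n$ cycles, so that cutting those cycles barely changes the measurements. Density alone gives no such control over a single permutation: those with about $n/\log n$ cycles already have density $e^{-O(n)}$. The quotient of two independent samples behaves much better.

Write $(n)_k=n(n-1)\cdots(n-k+1)$. A random $\sigma\in S_n$ is *$K$-global* if

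$$\Pr[\sigma\circ x=x']\le K^k/(n)_k$$

for all $k\le n$ and all injections $x,x':[k]\to[n]$. Fixed points count as cycles throughout.

**Theorem 7** (Quotients of global permutations have few cycles)**.** *Let $K\ge1$. If $\sigma,\sigma'\in S_n$ are independent and $K$-global, the expected number of cycles of $\sigma'^{-1}\sigma$ is at most $68K^4\log_2(2n)$.*

Uniform permutations show that the logarithm is necessary. We do not claim that the power of $K$ is optimal.

**Corollary 8** (Long cycles in large families)**.** *Let $K>1$ and let $\mathcal P\subseteq S_n$ have density at least $K^{-n/4}$. There are $\sigma,\sigma'\in\mathcal P$ and $U\subseteq[n]$ with $|U|\ge3n/4$ such that $\sigma=\sigma'$ outside $U$ and $\sigma'^{-1}\sigma$ has at most $68K^4\log_2(2n)$ cycles on $U$.*

The proof of Theorem 7 cuts open $w$ cycles of similar length and reconnects them by $g\in S_w$. The expected number of copies of the reconnected pattern is a nonnegative function of $g$. Independence makes its high-dimensional character coefficients small, so it cannot be concentrated at the identity. Too many cycles at the most crowded length scale would force exactly that concentration.

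## 5 From a random shell to a stable one

For the upper bound we execute routes in complementary pairs, which separates the main effects from the other coefficients. Hadamard rows handle the main effects, and $m$ uniformly random routes handle the rest. Let $X_G$ be the $m\times P$ matrix whose rows are $(1,(y_uy_v)_{uv\in G})$ at these random routes. Let $s_1(G)\le\dots\le s_P(G)$ be the singular values of $X_G/\sqrt m$.

**Lemma 9** (Every tree has few weak directions)**.** *There are absolute constants $C_0,C_1$ with the following property. Let $m\ge C_0P$ and $B=(P\log P)/m$. With probability tending to one as $P\to\infty$, uniformly in $m$,*

$$s_j(G)\ge\exp\{-2C_1(1+B/j)\}\qquad\text{for all trees $G$ and all }j\le P.$$

Once the tree is known, we repeatedly add the route of largest leverage. A determinant argument turns the $1/j$ in Lemma 9 into the $1/(r+1)$ in Theorem 4. We count route executions only, and make no claim about the time needed to select the repairs.

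## 6 Related Work

The route model, its leverage, and the idea of repairing a shell come from Anonymous (2026), where repairs restore rank. Designs meant to serve many interaction models are called model-robust (Li and Nachtsheim, 2000). Exact recovery of sparse weighted graphs needs only linearly many additive queries (Bshouty and Mazzawi, 2010), and van Doornmalen et al. (2026) study uniform estimation of Boolean polynomials under random noise. Packing gives lower bounds for unrestricted sparse recovery (Do Ba et al., 2010) and for some structured supports (Indyk and Razenshteyn, 2013). The tree model of the latter consists of subtrees of one fixed tree, and differs from ours.

The closest work is Kane et al. (2017). We take from it the pigeonholing of matchings, the restriction to a global subfamily, and the Frobenius bound on the action on tuples. They find a single-cycle quotient in every family of density above $4\cdot2^{-n/2}$, and Coregliano and Jeronimo (2020) improve the threshold to $O(1.97^{-n})$. That conclusion can fail at density $4^{-n}$ (Kane et al., 2017). Corollary 8 allows several cycles, guarantees linear support, and reaches the much smaller densities $n^{-\delta n}$ needed here. Its proof also draws on the interleaved products of Gowers and Viola (2018).

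The upper bound adapts the compressible–incompressible decomposition (Rudelson and Vershynin, 2008), random rounding (Livshyts, 2021), and the analysis of greedy reduced bases (DeVore et al., 2013).

**Conclusion.** The exponent in KOLO's noise amplification can be reduced, but no fixed linear-size shell removes the polynomial loss on trees. A suitable shell removes it with logarithmically many repairs. The sharp constant in the exponent remains open, as does the value of repairs when $2P+1\le N<C_*P$.

## A Tailored shells and KOLO

We identify routes with their sign vectors. Write $F\in V_G$ as $F(y)=\langle a,y\rangle+\langle\theta,z_G(y)\rangle$, where $z_G(y)=(1,(y_uy_v)_{uv\in G})$. Then

$$\tfrac12\big(F(y)^2+F(-y)^2\big)=\langle a,y\rangle^2+\langle\theta,z_G(y)\rangle^2.\tag{1}$$

Take a Sylvester–Hadamard matrix with order in $[P,2P)$, and let $\mathcal H$ list its rows restricted to the first $P$ columns. Each $h\in\mathcal H$ has first entry one, and the average of $\langle a,h\rangle^2$ over $\mathcal H$ is $\|a\|^2$.

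*Proof of Proposition 2.* If $Q$ is invertible, then $\sum_A\pi_A\phi(A)^\top Q^{-1}\phi(A)=2P$, which gives the lower bound.

For each $h\in\mathcal H$, execute $\pm h$ and the two routes with $z_G(y)=h$. Weight these equally, with multiplicity. By (1), $\|F\|_\Pi^2\ge\frac12(\|a\|^2+\|\theta\|^2)$. Cauchy–Schwarz now gives $|F(S)|\le2\sqrt P\|F\|_\Pi$. □

*Proof of Proposition 3.* For the upper bound, use equal weights and track errors through the recovery formulas of Anonymous (2026). If $\|F\|_\Pi\le1$, all shell values have magnitude at most $\eta=\sqrt{2P+1}$.

In $0/1$ coordinates, write $F=c+\sum a_ix_i+\sum b_{uv}x_ux_v$. Then $|c|\le\eta$ and $|a_i|\le2\eta$. The co-singletons show that $q_i=\sum_{e\not\ni i}b_e$ satisfies $|q_i|\le2P\eta$. Hence

$$d_i:=\sum_{e\ni i}b_e=\frac{\sum_jq_j}{P-2}-q_i$$

has magnitude at most $8P\eta$. Peeling leaves expresses each $b_e$ as a signed sum of at most $P$ of the $d_i$. Thus $|F(S)|\le\eta+2P\eta+8P^2(P-1)\eta\le8P^3\eta$.

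For the lower bound, put $R=r+1$ and $k=\lfloor(P-1)/(4R)\rfloor\ge(P-1)/(8R)$. Take $2R$ consecutive blocks of $2k$ edges along the path. Give edge $t$ of block $d$ the coefficient $\lambda_d(-1)^t\min(t,2k-t)$, where $|\lambda_d|\le1$, and give all other edges coefficient zero. The coefficients at each vertex sum to at most one in magnitude. Therefore $F=\sum b_{uv}(y_uy_v-1)$ satisfies $|F|\le2$ on KOLO.

Vanishing on the repairs imposes at most $r$ homogeneous linear equations on $\lambda\in[-1,1]^{2R}$. A vertex of the resulting polytope has at least $2R-r\ge R$ coordinates equal to $\pm1$. For that vertex, $\|F\|_\Pi\le2$, while the freedom of the edge signs gives $\max_S|F(S)|\ge\sum_e|b_e|\ge Rk^2$. □

## B Cycles of a quotient

*Proof of Theorem 7.* Put $\tau=\sigma'^{-1}\sigma$ and $w=\lceil33K^4\rceil$. For each integer $\ell\ge1$, let $Y_\ell$ count the cycles of $\tau$ with length in $[\ell,2\ell)$. Set

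$$Z=\max_{\ell\ge1}(\mathbb EY_\ell^w)^{1/w}.$$

We show that $Z\le2w\le68K^4$. Summing over $\ell=1,2,4,\ldots$ then proves the theorem. Suppose that $Z>2w$, and fix $\ell$ attaining the maximum.

**Step 1: Reconnect $w$ cycles.** For integers $\mathbf j=(j_1,\dots,j_w)\in[\ell,2\ell)^w$, let

$$I=\{(s,t):s\in[w],\ 1\le t\le j_s\},\qquad k=|I|\le2\ell w.$$

For a permutation $\gamma$ of $I$, define

$$\nu(\gamma)=\mathbb E\,\#\{\text{injections }x:I\to[n]\text{ with }\tau\circ x=x\circ\gamma\}.$$

Such an injection maps the cycles of $\gamma$ onto distinct cycles of $\tau$ of the same lengths. Hence $\nu(\gamma)$ depends only on the cycle type of $\gamma$.

For $g\in S_w$, let $\gamma_g$ send $(s,t)$ to $(s,t+1)$ when $t<j_s$, and send $(s,j_s)$ to $(g(s),1)$. Put $T_{\mathbf j}(g)=\nu(\gamma_g)$ and $T=\ell^{-w}\sum_{\mathbf j}T_{\mathbf j}\ge0$.

Each ordered choice of $w$ distinct cycles counted by $Y_\ell$ gives at least $\ell^w$ pairs $(\mathbf j,x)$ for $g=\mathrm{id}$. By the triangle inequality in $L^w$,

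$$T(\mathrm{id})\ge\mathbb E(Y_\ell)_w\ge\mathbb E(Y_\ell-w)_+^w\ge(Z-w)^w\ge(Z/2)^w.\tag{2}$$

For general $g$, consider one of its cycles, of length $i$. The corresponding part of $(\mathbf j,x)$ is determined by a cycle of $\tau$ with length in $[i\ell,2i\ell)$, a starting point on that cycle, and $i-1$ of the lengths $j_s$. This gives at most $Y_{i\ell}\cdot2i\ell\cdot\ell^{i-1}$ choices.

Since $2i\le2^i$ and $g$ has at most $w$ cycles, Hölder's inequality gives $T(g)\le2^wZ^{\operatorname{cyc}(g)}$, where $\operatorname{cyc}$ counts cycles. Averaging over uniform $g$,

$$\mathbb E_gT(g)\le2^w\,\frac{Z(Z+1)\cdots(Z+w-1)}{w!}\le\Big(\frac{3eZ}{w}\Big)^w.\tag{3}$$

**Step 2: Bound the character coefficients.** Let $\rho$ be an irreducible representation of $S_w$, with dimension $d$ and character $\chi$. We claim that

$$|\mathbb E_gT(g)\chi(g)|\le K^{2\ell w}d^{-\ell}.\tag{4}$$

Since $T$ is the average of the $T_{\mathbf j}$, it suffices to fix $\mathbf j$. We may assume $k\le n$, as otherwise $T_{\mathbf j}=0$.

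Let $h=(h_1,\dots,h_\ell)\in S_w^\ell$ act on $I$ by $(s,t)\mapsto(h_t(s),t)$ for $t\le\ell$, fixing the other points. Put $g=h_\ell\cdots h_1$. Under $h\gamma_{\rm id}$, the endpoint $(s,j_s)$ reaches $(g(s),\ell)$ after $\ell$ steps. The next endpoint it meets is $(g(s),j_{g(s)})$, after $j_{g(s)}$ steps in total. Every orbit contains an endpoint, so $h\gamma_{\rm id}$ and $\gamma_g$ have the same cycle type.

For $a,b\in S_w^\ell$, define vectors indexed by pairs of injections $x,x':I\to[n]$:

$$U_a(x,x')=\Pr[\sigma xa=x'],\qquad V_b(x,x')=\Pr[\sigma'xb\gamma_{\rm id}=x'].$$

The entries of each vector sum to $(n)_k$ and are at most $K^k/(n)_k$. Thus $\|U_a\|^2,\|V_b\|^2\le K^k$. Independence of $\sigma$ and $\sigma'$, followed by the substitution $x\mapsto xa^{-1}$, gives

$$\langle U_a,V_b\rangle=\nu(a^{-1}b\gamma_{\rm id})=T_{\mathbf j}(a_\ell^{-1}b_\ell\cdots a_1^{-1}b_1).\tag{5}$$

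Every irreducible representation of $S_w$ can be realized by real orthogonal matrices. With the convention $p_0=p_\ell$, expanding the trace gives

$$\chi(a_\ell^{-1}b_\ell\cdots a_1^{-1}b_1)=\sum_{p,q\in[d]^\ell}\varphi_{pq}(a)\psi_{pq}(b),$$

$$\varphi_{pq}(a)=\prod_{t=1}^\ell\rho(a_t)_{q_tp_t},\qquad\psi_{pq}(b)=\prod_{t=1}^\ell\rho(b_t)_{q_tp_{t-1}}.$$

By Schur orthogonality, each of the families $(\varphi_{pq})$ and $(\psi_{pq})$ is orthogonal under the uniform measure, with squared norms $d^{-\ell}$. Bessel's inequality, applied to each coordinate of $U_a$, yields

$$\sum_{p,q}\|\mathbb E_a\varphi_{pq}(a)U_a\|^2\le d^{-\ell}K^k,$$

and the same holds for $\psi$ and $V$. For independent uniform $a,b$, the product in (5) is uniform on $S_w$. Hence

$$\mathbb E_gT_{\mathbf j}(g)\chi(g)=\sum_{p,q}\big\langle\mathbb E_a\varphi_{pq}(a)U_a,\ \mathbb E_b\psi_{pq}(b)V_b\big\rangle,$$

and Cauchy–Schwarz proves (4).

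**Step 3: Invert at the identity.** The character of the regular representation gives

$$T(\mathrm{id})=\sum_\rho d_\rho\,\mathbb E_gT(g)\chi_\rho(g).$$

This sum has at most $2^w$ terms. If $d_\rho\ge K^{2w}$, then (4) bounds the term by $K^{2\ell w}d_\rho^{1-\ell}\le K^{2w}$. If $d_\rho<K^{2w}$, then $T\ge0$, $|\chi_\rho|\le d_\rho$ and (3) bound it by $(3eK^4Z/w)^w$. Comparing with (2) and taking $w$th roots,

$$Z/2\le\max\{2K^2,\ 6eK^4Z/w\}.$$

Both quantities on the right are smaller than $Z/2$, because $Z>2w\ge66K^4$ and $12e<33$. This is a contradiction. □

*Proof of Corollary 8.* For a partial injection $\mu$ prescribing $k$ values, let $\alpha(\mu)$ be the fraction of its $(n-k)!$ extensions that lie in $\mathcal P$. Choose $\mu$ maximizing $\alpha(\mu)K^{-k}$. Comparison with the empty injection gives $K^{-k}\ge K^{-n/4}$, so $k\le n/4$.

Let $U$ be the set of unprescribed points. By maximality, a uniform extension of $\mu$ in $\mathcal P$ takes any $j$ further prescribed values with probability at most $K^j/(|U|)_j$. After a fixed relabeling of its range, it is a $K$-global permutation of $U$. This relabeling does not change quotients. Apply Theorem 7 to two independent extensions. □

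## C The hidden path

We use two counting facts. For $\kappa\ge1$,

$$\#\{z\in\mathbb Z^k:\|z\|_1\le2\kappa k\}\le e^{2k}\Big(\sum_{j\in\mathbb Z}e^{-|j|/\kappa}\Big)^k\le(23\kappa)^k.\tag{6}$$

For uniform $\sigma\in S_n$ and real numbers $a_{ij}$, the variance formula of Hoeffding (1951) gives

$$\operatorname{Var}\sum_ia_{i\sigma(i)}\le\frac1{n-1}\sum_{i,j}a_{ij}^2.\tag{7}$$

*Proof of Theorem 4(i).* Put $R=r+1$ and $\kappa=\frac1{46}P^{P/(500NR)}$. If $\kappa<1$, or if $P$ is below an absolute constant, Proposition 2 suffices. Otherwise $1\le\kappa\le P^{1/500}$ and $R\le\log P$.

Set $D=4R$, $g=\lfloor P/(2D)\rfloor$ and $n=gD$. For large $P$ we have $P/3\le n\le P/2$. Choose distinct boundaries $u_1,\dots,u_n,v_1,\dots,v_n$, and split $[n]$ into groups $I_1,\dots,I_D$ of size $g$.

**Step 1: Find many colliding matchings.** For $\sigma\in S_n$, let

$$H_{\sigma,d}=\sum_{i\in I_d}y_{u_i}y_{v_{\sigma(i)}}.$$

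By (7), each $H_{\sigma,d}(A)$ has variance at most $2g$ under uniform $\sigma$. For every $A\in\mathcal A$ and $d\le D$, round

$$\kappa\,\big(H_{\sigma,d}(A)-\mathbb EH_{\sigma,d}(A)\big)/\sqrt{2g}$$

toward zero. The resulting integer vector has at most $ND$ coordinates and expected $\ell_1$ norm at most $\kappa ND$.

By Markov's inequality and (6), it is constant on a family $\mathcal P$ of density at least

$$(46\kappa)^{-ND}=P^{-P/125}\ge K^{-n/4},\qquad K:=P^{1/10}.$$

Any two members of $\mathcal P$ satisfy $|H_{\sigma,d}(A)-H_{\sigma',d}(A)|\le2\sqrt{2g}/\kappa$ on the shell.

**Step 2: Cut the cycles.** Take $\sigma,\sigma'$ and $U$ from Corollary 8. The quotient has $t\le68P^{2/5}\log_2P$ cycles on $U$. Delete one index from each of them, including the fixed points, and call the remaining set $U'$. For large $P$, $|U'|\ge2n/3$.

The edges $u_iv_{\sigma(i)}$ and $u_iv_{\sigma'(i)}$ with $i\in U'$ are distinct. They form vertex-disjoint paths, since every alternating cycle has lost a vertex. Extend them to a Hamiltonian path $G$ on $[P]$, and define

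$$F_d=\sum_{i\in I_d\cap U'}y_{u_i}\big(y_{v_{\sigma(i)}}-y_{v_{\sigma'(i)}}\big)\in V_G.$$

Indices outside $U$ contribute nothing to $H_{\sigma,d}-H_{\sigma',d}$, and each deleted index contributes at most two. Therefore

$$|F_d(A)|\le\frac{2\sqrt{2g}}\kappa+2t\le\eta:=\frac{3\sqrt g}\kappa\qquad(A\in\mathcal A).\tag{8}$$

The last inequality holds for large $P$ because $g\ge P/(12\log P)$ and $\kappa\le P^{1/500}$.

Since $|U'|\ge2n/3$, at least half of the groups have $|I_d\cap U'|\ge g/3$. Relabel so that this holds for $d\le2R$. The $F_d$ use disjoint edges of a tree, so $F_\lambda=\sum_{d\le2R}\lambda_dF_d$ satisfies

$$\min_SF_\lambda(S)\le-\tfrac{2g}3\|\lambda\|_1.\tag{9}$$

**Step 3: Avoid the repairs.** The path $G$ is now fixed. Consider any $r$ repairs and any weights $\Pi$ with finite leverage. The vectors $\lambda\in\mathbb R^{2R}$ for which $F_\lambda$ vanishes on the repairs form a subspace of dimension at least $R$. Let $E$ be its orthogonal projector, and let $\lambda$ be a centered Gaussian vector with covariance $E$.

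By (8), $\mathbb E\|F_\lambda\|_\Pi^2\le2R\eta^2$. A standard Gaussian has mean absolute value above $3/4$, and $0\le E_{dd}\le1$, so

$$\mathbb E\|\lambda\|_1\ge\tfrac34\sum_d\sqrt{E_{dd}}\ge\tfrac34\operatorname{tr}E\ge\tfrac34R.$$

By (9), $\frac{2g}3\|\lambda\|_1\le\operatorname{lev}(G,\Pi)\|F_\lambda\|_\Pi$. Taking expectations and using $gR\ge P/12$,

$$\operatorname{lev}(G,\Pi)\ge\frac{gR/2}{\sqrt{2R}\,\eta}=\frac{\kappa\sqrt{gR}}{6\sqrt2}\ge\frac{\kappa\sqrt P}{30}.\qquad□$$

*Proof of Corollary 5.* Run Steps 1 and 2 with $R=1$ and $N=\lfloor aP\rfloor$. Then $\kappa\ge P^{1/(500a)}/46\ge1$ for large $P$. Set $F=J_t+\frac\varepsilon2(1+F_1/\eta)$. Equation (8) gives the bounds on the shell. Equation (9) gives $\min_SF(S)\le J_t+\varepsilon/2-\varepsilon\kappa\sqrt g/9$, and $g\ge P/12$. □

*Proof of Theorem 6.* Put $\kappa=\frac1{46}P^{P/(500N)}$ and $n=\lfloor P/2\rfloor$. The least singular value is always at most one, so we may assume that $\kappa\ge1$ and $P$ is large.

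Let $H_\sigma\in\mathbb R^N$ be the sum of the columns indexed by $u_iv_{\sigma(i)}$, $i\le n$. By (7), $\mathbb E\|H_\sigma-\mathbb EH_\sigma\|^2\le2n$. Round each coordinate of $\kappa\sqrt{N/(2n)}\,(H_\sigma-\mathbb EH_\sigma)$ toward zero. The result has expected $\ell_1$ norm at most $\kappa N$. By Markov's inequality and (6), it is constant on a family of density at least $(46\kappa)^{-N}\ge P^{-n/40}$. On this family, $\|H_\sigma-H_{\sigma'}\|\le2\sqrt{2n}/\kappa$.

Construct $U'$ and $G$ as in Step 2. For $i\in U'$, let $b$ equal $1$ on $u_iv_{\sigma(i)}$ and $-1$ on $u_iv_{\sigma'(i)}$, and let it vanish elsewhere. Then $\|b\|\ge\sqrt n$ and $\|Mb\|\le2\sqrt{2n}/\kappa+2t\le3\sqrt n/\kappa$. □

## D The random shell and its repairs

We use two published estimates for independent uniform signs.

- **(F1)** For $k\le m$, all singular values of an $m\times k$ sign matrix lie within $C(\sqrt k+t)$ of $\sqrt m$ with probability at least $1-2e^{-t^2}$, where $C$ is absolute (Vershynin, 2018, Theorem 4.6.1).
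- **(F2)** A convex function that is $1$-Lipschitz in the Euclidean norm exceeds its median by $t$ with probability at most $4e^{-t^2/16}$ (Talagrand, 1995).

*Proof of Lemma 9.* Multiply each row by an independent sign, using the same signs for all trees. Singular values are unchanged, and each $X_G$ now has independent uniform sign entries.

Fix $D\le\lceil B\rceil$, and put $L=1+B/D$, $\epsilon=e^{-C_1L}$ and $q=\lceil\sqrt P\rceil$. We show that $s_D(G)\ge\epsilon$ for all trees, except with probability $e^{-\Omega(P)}$. A union bound over $D\le1+\log P$ then proves the lemma, because for $j>\lceil B\rceil$ we have $s_j\ge s_{\lceil B\rceil}\ge e^{-2C_1}$.

**Step 1: Two uniform bounds.** Except with probability $e^{-\Omega(P)}$, all trees satisfy

$$\|X_G\theta\|\ge\tfrac12\sqrt m\,\|\theta\|\quad\text{if $\theta$ has at most $q$ nonzero entries},\tag{10}$$

$$\|X_GW\|_F\le\sqrt{C_2mDL}\,\|W\|_{\rm op}\quad\text{for all }W\in\mathbb R^{P\times D},\tag{11}$$

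where $C_2\ge1$ is absolute. For (10), apply (F1), with $t$ a small multiple of $\sqrt m$, to each of the at most $P^{2q}$ sets of $q$ columns that occur in some tree.

For (11), consider $Y\mapsto\sup_{\|W\|_{\rm op}\le1}\|YW\|_F$. This function is convex, $1$-Lipschitz and at most $\sqrt D\|Y\|_{\rm op}$. By (F1), its median is $O(\sqrt{mD})$. Apply (F2) with $t=8\sqrt{P\log P}=8\sqrt{mB}$, and sum over the $P^{P-2}$ trees.

Set $\delta=1/(16\sqrt{C_2L})$. Choose $C_1\ge300$ so large that $2\epsilon/\delta\le\sqrt\epsilon$ for every $L\ge1$, and put $C_0=24C_1$.

**Step 2: A weak subspace gives a diffuse matrix.** Call $\widehat W\in(\epsilon/\sqrt P)\mathbb Z^{P\times D}$ *diffuse* if $\|\widehat W\|_F\le2\sqrt D$ and some row submatrix $\widehat W'$ has both of the following properties:

- all its rows have norm at most $2\sqrt{D/q}$;
- at least $D/4$ of its singular values are at least $\delta/2$.

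By (6) with $\kappa=1/\epsilon$, there are at most $(23/\epsilon)^{PD}$ diffuse matrices. We show that (10), (11) and $s_D(G)<\epsilon$ imply

$$\|X_G\widehat W\|_F\le2\epsilon\sqrt{mD}\quad\text{for some diffuse }\widehat W.\tag{12}$$

Let the columns of $W$ be orthonormal right singular vectors for the $D$ smallest singular values. Obtain $W'$ by replacing its $q$ largest rows with zeros. Every row of $W'$ has norm at most $\sqrt{D/q}$.

At least $D/2$ singular values of $W'$ exceed $\delta$. Otherwise there is a matrix $V$ with $D'>D/2$ orthonormal columns and $\|W'V\|_{\rm op}\le\delta$. Applying (10) to $(W-W')V$ and (11) to $W'V$ would give

$$\epsilon\sqrt{mD'}\ge\|X_GWV\|_F\ge\tfrac{1-\delta}2\sqrt{mD'}-\tfrac1{16}\sqrt{mD}\ge\tfrac14\sqrt{mD'},$$

which is false.

Round the entries of $W$ independently and without bias to adjacent multiples of $\epsilon/\sqrt P$, and write $\widehat W=W+\Delta$. Then $\mathbb E\|X_G\Delta\|_F^2\le\epsilon^2mD$, so some outcome satisfies the inequality in (12).

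For every outcome, the rows of $\Delta$ have norm at most $\epsilon\sqrt{D/P}$, and $\|\Delta\|_F\le\epsilon\sqrt D$. At most $D/4$ singular values of $\Delta$ exceed $2\epsilon\le\delta/2$. By Weyl's inequality, the rows of $\widehat W$ outside the $q$ removed positions show that it is diffuse.

**Step 3: Diffuse matrices are detected.** Fix a diffuse $\widehat W$ with rows $\widehat w_i$. Let $z$ be a uniform sign vector and $\xi$ a standard Gaussian vector in $\mathbb R^D$. Then

$$p:=\Pr\big[\|\widehat W^\top z\|^2\le8\epsilon^2D\big]\le e^{4D}\,\mathbb E_ze^{-\|\widehat W^\top z\|^2/(2\epsilon^2)}=e^{4D}\,\mathbb E_\xi\prod_i\cos\frac{\langle\widehat w_i,\xi\rangle}\epsilon.$$

If $\|\xi\|\le\frac\epsilon2\sqrt{q/D}$, the cosine arguments from $\widehat W'$ lie in $[-1,1]$, where $|\cos x|\le e^{-x^2/2}$. Markov's inequality handles the remaining $\xi$. Thus

$$p\le e^{4D}\Big(\mathbb E_\xi e^{-\|\widehat W'\xi\|^2/(2\epsilon^2)}+\frac{4D^2}{\epsilon^2q}\Big)\le e^{4D}\Big((2\epsilon/\delta)^{D/4}+\frac{4D^2}{\epsilon^2q}\Big).$$

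The first term in the last bracket is at most $\epsilon^{D/8}$. So is the second for large $P$, since $q\ge\sqrt P$, $D\le1+\log P$, and

$$\epsilon^{-2-D/8}\le\epsilon^{-3D}=e^{3C_1(D+B)}\le e^{3C_1(1+2B)}\le e^{3C_1}P^{1/4}.$$

As $C_1\ge300$, it follows that $4p\le8e^{4D}\epsilon^{D/8}\le\epsilon^{D/10}$.

The inequality in (12) requires at least $m/2$ rows $z$ of $X_G$ to satisfy $\|\widehat W^\top z\|^2\le8\epsilon^2D$. For fixed $G$ and $\widehat W$, this has probability at most $2^mp^{m/2}\le\epsilon^{mD/20}$. The number of pairs $(G,\widehat W)$ is at most

$$P^P(23/\epsilon)^{PD}\le\epsilon^{-mD/C_1-2mD/C_0}\le\epsilon^{-mD/40}.$$

Hence (12) occurs for some tree with probability at most $\epsilon^{mD/40}\le e^{-m}$. □

*Proof of Theorem 4(ii).* Take $C_*=5C_0$. After enlarging $C$, Proposition 3 covers bounded $P$, and also the case $r=0$ with $2P+1\le N<C_*P$.

Otherwise let $m=\lfloor N/4\rfloor\ge N/5$, and fix $m$ routes for which the conclusion of Lemma 9 holds. The shell consists of these routes, the routes of $\mathcal H$, and all their complements. Its size is at most $2m+4P\le N$.

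Fix a tree. Give the Hadamard part and the random part total weight one each, spread uniformly, and let $Q_0$ be the resulting weighted sum of the matrices $\phi\phi^\top$. By (1),

$$Q_0\succeq\operatorname{diag}(I_P,\ X_G^\top X_G/m).$$

For $j\le P$, it follows that fewer than $j$ eigenvalues of $Q_0^{-1}$ exceed $\mu_j:=e^{4C_1(1+B/j)}$.

**Greedy repair.** Let $f(S)=\phi(S)/\sqrt{2P}$, a unit vector. Given $Q_t$, choose $S_t$ maximizing $f(S)^\top Q_t^{-1}f(S)$, and call the maximum $\lambda_t$. Set

$$Q_{t+1}=Q_t+f(S_t)f(S_t)^\top,\qquad\omega_t=\log(1+\lambda_t).$$

The sequence $\omega_t$ is nonincreasing.

Let $\Phi$ have columns $f(S_t),\dots,f(S_{t+k-1})$, and put $\Gamma=I_k+\Phi^\top Q_t^{-1}\Phi$. The matrix determinant lemma gives

$$\det\Gamma=\frac{\det Q_{t+k}}{\det Q_t}=\prod_{i=0}^{k-1}(1+\lambda_{t+i})\ge e^{k\omega_{t+k}}.$$

Also $\operatorname{tr}\Gamma\le ke^{\omega_t}$.

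Take $j\le P$ with $j<k$. We have $Q_t^{-1}\preceq Q_0^{-1}\preceq\mu_jI+E$ for some $E\succeq0$ of rank less than $j$. Choose a $(k-j)$-dimensional subspace of $\ker(E\Phi)$. The compression of $\Gamma$ to it has trace at most $k+\mu_j\|\Phi\|_F^2=k(1+\mu_j)$. Use an orthonormal basis adapted to this subspace and its complement. Hadamard's determinant inequality and the arithmetic–geometric mean inequality give

$$\det\Gamma\le\Big(\frac{ke^{\omega_t}}j\Big)^j\Big(\frac{k(1+\mu_j)}{k-j}\Big)^{k-j}\le2^ke^{j\omega_t}(1+\mu_j)^k.$$

Take $t=k=4j$, and note that $\lambda_0\le\mu_1$. For an absolute constant $C_3$, we obtain

$$\omega_{8j}\le\tfrac14\omega_{4j}+C_3(1+B/j),\qquad\omega_0\le C_3(1+B).$$

Induction over powers of two $j\le P$ yields $\omega_{4j}\le4C_3(1+B/j)$.

Use $r'=\min(r,P)$ repairs. Monotonicity and $B\le P$ give $\omega_{r'}\le C_4(1+B/(r+1))$ for an absolute constant $C_4$. Each repair has weight $1/(2P)$, so the total weight is at most three. After normalizing the weights,

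$$\operatorname{lev}_r(\mathcal A,G)^2\le6P\lambda_{r'}\le6P\exp\Big\{C_4\Big(1+\frac B{r+1}\Big)\Big\}.$$

Substituting $B\le5(P\log P)/N$ completes the proof. □
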